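\documentclass[11pt, reqno]{amsart}

\usepackage[a4paper,top=30mm,bottom=30mm,left=32mm,right=32mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amsfonts, amssymb, mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[unicode=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\I{\mathcal{I}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\BB{\mathbb{B}}
\def\GG{\mathbb{G}}
\DeclareMathOperator{\dv}{div}

\title[Transportation networks and the Euclidean algorithm]{Optimal biological transportation networks \\ on dense graphs and the Euclidean algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the optimal networks of the Hu--Cai model on dense graphs in the nonconvex range $0<\gamma<1$ of the metabolic exponent, for unit edge lengths, equal sources and equal sinks.
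On the complete graph the minimizer is unique up to relabeling, and its fluxes do not depend on $\gamma$. It is the forest produced by running the Euclidean algorithm on the numbers of sources and sinks.
For uniformly connected graphs converging to a graphon, the graphon determines the limit of the rescaled minimal energy if and only if it satisfies a Hall condition.
In that case the minimizers approach Euclidean forests, and the limit is an explicit continued fraction series.
As a function of the proportion of sources, this limit is continuous and nowhere differentiable, with a cusp at every rational number.
We compute its H\"older exponent at every point.
\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}

In this paper we solve the network formation problem of Hu and Cai \cite{HC} on dense graphs in its nonconvex regime, for the simplest distributed sources and sinks.
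We use the scaling of Alves and Haskovec \cite{AH1,AH2}.
Let $\GG^N$ be a simple graph on the vertices $1,\dots,N$, with adjacency matrix $W^N$ and edges of unit length.
The vertices carry intensities $S_i^N\in\R$ with zero sum.
Conductivities $B_{ij}=B_{ji}\ge0$ determine pressures $P_i$ through the Kirchhoff law
\begin{equation}\label{eq:K}
   \frac1{N^2}\sum_{j=1}^N W^N_{ij}B_{ij}(P_i-P_j)=S_i^N,\qquad i=1,\dots,N.
\end{equation}
The energy to be minimized is the sum of pumping power and metabolic cost,
\begin{equation}\label{def:F}
   F^N[B]:=\frac1{2N^2}\sum_{i=1}^N\sum_{j=1}^N W^N_{ij}\Big(B_{ij}(P_i-P_j)^2+\frac1\gamma B_{ij}^\gamma\Big),
\end{equation}
with the value $\infty$ when \eqref{eq:K} has no solution.

For $\gamma\ge1$ the problem is convex.
Its graphon $\Gamma$-limit was found in \cite{AH1} for conductivities bounded away from zero.
In \cite{AH2} this restriction was removed by means of a dual formula for the pumping power, and Mosco convergence was proved on the cone of nonnegative kernels.

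Once conductivities may vanish, it makes sense to consider also the range $0<\gamma<1$, which contains the exponents used for blood vessels and leaf veins.
There every local minimizer is supported on a forest, and every spanning tree supports a local minimizer; see \cite{BHMR} and \cite[Theorem 3]{AHN}.
A forest uses fewer than $N$ edges, so its structure is not visible in a limiting kernel.
This leads to the following question: \emph{which forest does a dense graph select, and how does its energy depend on the sources?}

We show that the answer is arithmetic. Put $\alpha:=2\gamma/(\gamma+1)$.
Suppose that a fraction $a$ of the vertices are sources of intensity $b/N$, and that a fraction $b$ are sinks of intensity $-a/N$.
Dissect an $a\times b$ rectangle by repeatedly cutting off the largest possible square, and let $r_0\ge r_1\ge\dots$ be the sides of the squares.
Then the $k$-th square corresponds to about $r_kN$ edges of the optimal network, each carrying the flux $r_k/N$, and
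\begin{equation}\label{eq:intro}
   N^{1-\alpha}\min F^N\to\Big(1+\frac1\gamma\Big)\sum_{k\ge0}r_k^{1+\alpha}.
\end{equation}
On the complete graph we find all minimizers for every $N$ (Theorem~\ref{thm:exact}).
We then characterize the graphons that force \eqref{eq:intro}, and prove convergence of the minimizers (Theorem~\ref{thm:limit}).
Finally, we take $a=\theta$ and $b=1-\theta$.
For $\gamma\ge1$ the minimal energy on the complete graph is then the parabola $(1+1/\gamma)\theta(1-\theta)$.
For every $\gamma<1$ the limit in \eqref{eq:intro} is nowhere differentiable in $\theta$, and its H\"older exponent at a point is determined by the irrationality exponent of that point (Theorem~\ref{thm:rough}).
Our results are restricted to equal lengths and to one intensity of each sign, and we do not construct a $\Gamma$-limit.

The proof starts from the known reduction of \eqref{def:F} to the cost $\sum|Q_{ij}|^\alpha$ of a flow $Q$.
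This cost is a mixture of the truncated costs $\sum\min\{|Q_{ij}|,t\}$.
Each step of the Euclidean algorithm gives a basis of $\mathbb Z^2$, and this basis gives a linear lower bound which is sharp at one truncation level.
Consequently, a single flow minimizes all truncated costs at once.
This rigidity lets us recover the steps of the algorithm, one after another, from any almost optimal flow.

The closest earlier results concern couplings, that is, flows going directly from sources to sinks.
Finding a coupling of minimal entropy is NP-hard in general \cite{KSS}.
Approximation guarantees were obtained by majorization in \cite{CGV}, and for the greedy algorithm of \cite{KDVH}, also with other concave costs, in \cite{CKQGK}.
The forest structure of optimal couplings is studied in \cite{CKQGK,MWWC}.
Our Euclidean flow is the greedy coupling of two uniform distributions, and the Euclidean algorithm also appears in Loukaki's work \cite{Lou} on couplings of uniform distributions with smallest support.
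Thus the construction is not new, and we claim no priority for its optimality among couplings in the special case of the Shannon entropy.
What we prove is its optimality for all truncated costs among all flows, including those routed through intermediate vertices, together with uniqueness and stability.
Our upper bound uses a tiling argument of a standard type; see \cite{HHP} for tilings in graphons.
The series in \eqref{eq:intro} is a weighted version of the error sums of continued fractions \cite{BE}.
The link between pointwise regularity and rational approximation follows the pattern established by Jaffard and Martin \cite{JM} for the Brjuno function.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:main} states the results.
Section~\ref{sec:flux} contains the lower bound and the solution on the complete graph, and Section~\ref{sec:stab} the stability of that solution.
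The dense graph limit is proved in Section~\ref{sec:limit} and the regularity theorem in Section~\ref{sec:rough}.
Three auxiliary lemmas are collected in the Appendix.

\section{Notation}\label{sec:notation}

Unless stated otherwise, $0<\gamma<1$. We set
\[
   \alpha:=\frac{2\gamma}{\gamma+1}\in(0,1),\qquad \beta:=\frac{2}{\gamma+1}\in(1,2),\qquad c_\gamma:=1+\frac1\gamma .
\]
We write $[N]:=\{1,\dots,N\}$, $\I:=[0,1]$ and $\I_i^N:=[\frac{i-1}N,\frac iN]$.
The vectors in $\R^N$ with zero sum form the space $\R^N_0$, and $\|z\|_1:=\sum_i|z_i|$.
The symmetric $N\times N$ matrices with nonnegative entries form the cone $\BB^N_+$, and $\min F^N$ is taken over this cone.
The symbol $|X|$ denotes cardinality or Lebesgue measure, $\chi_X$ is an indicator function, and $x^\pm:=\max\{\pm x,0\}$.
To a measurable set $X\subset\I$ we associate the vertex set
\[
   X^N:=\big\{i\in[N]:\ |X\cap\I^N_i|>1/(2N)\big\}.
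\]
This operation preserves inclusion and disjointness.
Since the cell averages of $\chi_X$ converge to $\chi_X$ in $L^1(\I)$, the union of the cells $\I_i^N$, $i\in X^N$, differs from $X$ by a set of measure $o(1)$.

A \emph{flow} is an antisymmetric matrix $Q\in\R^{N\times N}$, where $Q_{ij}$ is the flux from $i$ to $j$.
It is a flow \emph{on} $\GG^N$ if $Q_{ij}=0$ whenever $W^N_{ij}=0$. For $t\ge0$ we define
\[
   (\dv Q)_i:=\sum_{j}Q_{ij},\qquad M[Q]:=\sum_{i<j}|Q_{ij}|^\alpha,\qquad H[Q](t):=\sum_{i<j}\min\{|Q_{ij}|,t\}.
\]
Note that $M[Q\pm Q']\le M[Q]+M[Q']$.

For $a,b\ge0$ the subtractive Euclidean algorithm starts from $(a_0,b_0):=(a,b)$ and reads
\begin{equation}\label{def:alg}
   r_k:=\min\{a_k,b_k\},\qquad
   (a_{k+1},b_{k+1}):=\begin{cases}(a_k,b_k-a_k)&\text{if }a_k\le b_k,\\ (a_k-b_k,b_k)&\text{otherwise.}\end{cases}
\end{equation}
The positive values of $r_k$ are the remainders in the continued fraction expansion of $b/a$, repeated according to the partial quotients. We put
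\begin{equation}\label{def:E}
   \cE(a,b):=\sum_{k\ge0}r_k^{1+\alpha},\qquad \cH_{a,b}(t):=\sum_{k\ge0}r_k\min\{r_k,t\}.
\end{equation}
Both are symmetric in $a,b$, and $\cE$ is homogeneous of degree $1+\alpha$.
By Lemma~\ref{lem:E}, both are finite and continuous in $(a,b)$.

Let $U,V\subset[N]$ be disjoint, with $m:=|U|$ and $n:=|V|$. We set
\[
   s_{U,V}:=n\chi_U-m\chi_V\in\R^N_0
\]
and define the \emph{Euclidean flows} for $(U,V)$ by recursion on $m+n$.
\begin{itemize}
\item If $mn=0$, the only Euclidean flow is zero.
\item If $0<m\le n$, choose an injection $\iota:U\to V$, and let $R_\iota$ be the flow sending $m$ units from each $i\in U$ to $\iota(i)$. Add to $R_\iota$ a Euclidean flow for $(U,V\setminus\iota(U))$.
\item If $0<n\le m$, choose an injection $\iota:V\to U$ and send $n$ units from $\iota(j)$ to $j$ for each $j\in V$. Add a Euclidean flow for $(U\setminus\iota(V),V)$.
\end{itemize}
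The last two rules agree when $m=n$.
By induction, a Euclidean flow $G$ is unique up to permutations of $U$ and of $V$, is supported on a forest, sends flux only from $U$ to $V$, and has divergence $s_{U,V}$.
Step $k$ creates $r_k$ edges of flux $r_k$, where $r_k$ is computed from $(m,n)$. Hence
\begin{equation}\label{eq:costG}
   M[G]=\cE(m,n),\qquad H[G]=\cH_{m,n}.
\end{equation}
For example, $(m,n)=(3,5)$ gives a tree with fluxes $3,3,3,2,2,1,1$.

\section{Assumptions and main results}\label{sec:main}

Our first result is exact for every $N$. It allows any number of vertices that are neither sources nor sinks.

\begin{theorem}\label{thm:exact}
Let $\GG^N$ be the complete graph, let $U,V\subset[N]$ be disjoint with $|U|=m$ and $|V|=n$, and let $S^N=N^{-2}s_{U,V}$. Then
\[
   \min F^N=c_\gamma N^{\alpha-1}\,\cE\Big(\frac mN,\frac nN\Big).
\]
A matrix $B\in\BB^N_+$ is a minimizer if and only if there is a Euclidean flow $G$ for $(U,V)$ such that $B_{ij}=|G_{ij}|^\beta$ for all $i\ne j$.
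\end{theorem}

For the dense graph limit we fix disjoint measurable sets $\cU,\cV\subset\I$ with $a:=|\cU|>0$ and $b:=|\cV|>0$, and take
\begin{equation}\label{ass:S}
   \sigma:=b\chi_{\cU}-a\chi_{\cV},\qquad S^N_i:=\int_{\I^N_i}\sigma(x)\,\d x.
\end{equation}
Every function of zero mean that takes exactly one positive and one negative value is a multiple of such a $\sigma$.
We keep the spectral gap assumption of \cite{AH2}: for some $\lambda>0$ and all large $N$,
\begin{equation}\label{ass:gap}
   \sum_{i=1}^N\sum_{j=1}^N W^N_{ij}(z_i-z_j)^2\ge\lambda N\sum_{i=1}^Nz_i^2\qquad\text{for all }z\in\R^N_0.
\end{equation}
Let $w^N$ equal $W^N_{ij}$ on $\I_i^N\times\I_j^N$.
We assume convergence in the cut norm to a graphon $w:\I\times\I\to[0,1]$, that is,
\begin{equation}\label{ass:cut}
   \sup_{X,Y\subset\I}\Big|\iint_{X\times Y}(w^N-w)\,\d x\,\d y\Big|\to0 .
\end{equation}
This is weaker than the $L^1$ convergence assumed in \cite{AH2}, and $w$ need not be $0$--$1$ valued.
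We say that $w$ satisfies the \emph{Hall condition} if, for all measurable $X\subset\cU$ and $Y\subset\cV$,
\begin{equation}\label{ass:Hall}
   w=0\ \text{ a.e.\ on }X\times Y\qquad\Longrightarrow\qquad \frac{|X|}a+\frac{|Y|}b\le1 .
\end{equation}
In words, the supply of $X$ does not exceed the demand of the sinks outside $Y$.
The condition holds, for instance, if $w>0$ a.e.\ on $\cU\times\cV$, which covers dense Erd\H{o}s--R\'enyi graphs.

\begin{theorem}\label{thm:limit}
Assume \eqref{ass:S}--\eqref{ass:cut}.
\begin{enumerate}[label={\rm (\roman*)}]
\item We have $\liminf_{N\to\infty}N^{1-\alpha}\min F^N\ge c_\gamma\,\cE(a,b)$.
\item If $w$ satisfies the Hall condition, then
\begin{equation}\label{eq:limit}
   \lim_{N\to\infty}N^{1-\alpha}\min F^N=c_\gamma\,\cE(a,b).
\end{equation}
Moreover, for any minimizers $B^N$ there are Euclidean flows $G^N$ for $(\cU^N,\cV^N)$ such that $\widehat B^N_{ij}:=|G^N_{ij}|^\beta$ satisfies
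\begin{equation}\label{eq:minimizers}
   \frac{\sum_{i<j}\big|W^N_{ij}B^N_{ij}-\widehat B^N_{ij}\big|^\gamma}{\sum_{i<j}\big(\widehat B^N_{ij}\big)^\gamma}\to0 .
\end{equation}
\item If $w$ violates the Hall condition, then one can add $o(N^2)$ edges to $\GG^N$ so that \eqref{eq:limit} holds, and one can delete $o(N^2)$ edges from $\GG^N$ so that the inequality in {\rm(i)} is strict.
Both new sequences satisfy \eqref{ass:gap} with $\lambda/2$ in place of $\lambda$, and \eqref{ass:cut} with the same $w$.
\end{enumerate}
Consequently, the graphon determines the limit of $N^{1-\alpha}\min F^N$ if and only if it satisfies the Hall condition, and the limit is then independent of the graphon.
\end{theorem}

To describe the dependence on the sources, let
\[
   e(\theta):=\cE(\theta,1-\theta),\qquad\theta\in[0,1].
\]
The pointwise H\"older exponent $h(\theta)$ is the supremum of all $\eta\ge0$ such that $e(\theta')-e(\theta)=O(|\theta'-\theta|^\eta)$ as $\theta'\to\theta$.
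For irrational $\theta$, the irrationality exponent $\tau(\theta)\in[2,\infty]$ is the supremum of all $\tau$ such that $|\theta-p/q|\le q^{-\tau}$ for infinitely many reduced fractions $p/q$.

\begin{theorem}\label{thm:rough}
The function $e$ is $\alpha$-H\"older continuous on $[0,1]$ and is differentiable at no point of $(0,1)$. More precisely:
\begin{enumerate}[label={\rm (\roman*)}]
\item Every reduced fraction $p/q\in(0,1)$ is a strict local minimum point, with
\[
   e(p/q+\delta)=e(p/q)+q^{\alpha-1}|\delta|^\alpha+O(|\delta|)\qquad\text{as }\delta\to0.
\]
\item At every irrational $\theta\in(0,1)$,
\[
   h(\theta)=\alpha+\frac{1-\alpha}{\tau(\theta)}.
\]
\item We have $h=\frac{1+\alpha}2$ almost everywhere. For $\alpha\le\eta\le\frac{1+\alpha}2$, the set $\{h=\eta\}$ has Hausdorff dimension $2(\eta-\alpha)/(1-\alpha)$.
\end{enumerate}
\end{theorem}

\section{The flux formulation and the lower bound}\label{sec:flux}

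We first eliminate the conductivities. This step is well known, see \cite{BM} and \cite[Lemma 11]{AHN}, and we include it to fix the scaling.

\begin{lemma}\label{lem:flux}
Let $\GG^N$ be connected and $S^N\in\R^N_0$. Then
\[
   \min F^N=c_\gamma N^{\alpha-2}\min\big\{M[Q]:\ Q\text{ is a flow on }\GG^N,\ \dv Q=NS^N\big\}.
\]
A matrix $B\in\BB^N_+$ is a minimizer if and only if $W^N_{ij}B_{ij}=|NQ_{ij}|^\beta$ for all $i,j$ and some optimal flow $Q$.
\end{lemma}

\begin{proof}
The minimum on the right exists, because $M$ is continuous and coercive and the constraints define a nonempty affine space.
If $P$ solves \eqref{eq:K}, then $Q_{ij}:=W^N_{ij}B_{ij}(P_i-P_j)/N$ is an admissible flow, and
\[
   N^2F^N[B]=\sum_{i<j,\ W^N_{ij}B_{ij}>0}\Big(\frac{|NQ_{ij}|^2}{B_{ij}}+\frac1\gamma B_{ij}^\gamma\Big).
\]
For $y>0$ we have $x^2/y+y^\gamma/\gamma\ge c_\gamma|x|^\alpha$, with equality only if $y=|x|^\beta$.
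Thus $F^N[B]\ge c_\gamma N^{\alpha-2}M[Q]$, with equality only if $W^N_{ij}B_{ij}=|NQ_{ij}|^\beta$ for all $i,j$.

Conversely, let $Q$ be admissible and $W^N_{ij}B_{ij}=|NQ_{ij}|^\beta$.
We use the dual formula of \cite[Lemma 5.1]{AH2}, which does not involve $\gamma$. It states that the pumping term in \eqref{def:F}, finite or not, equals
\[
   \sup_{\Phi\in\R^N_0}\Big\{2\sum_iS_i^N\Phi_i-\frac1{N^2}\sum_{i<j}W_{ij}^NB_{ij}(\Phi_i-\Phi_j)^2\Big\}.
\]
Here $\sum_iS_i^N\Phi_i=\frac1N\sum_{i<j}Q_{ij}(\Phi_i-\Phi_j)$.
Maximizing on each edge separately bounds the supremum by $\sum_{i<j,\,Q_{ij}\ne0}Q_{ij}^2/B_{ij}=N^{\alpha-2}M[Q]$.
Adding the metabolic term gives $F^N[B]\le c_\gamma N^{\alpha-2}M[Q]$. The two inequalities imply both claims.
\end{proof}

The lemma holds for every $\gamma>0$, and it explains the parabola mentioned in the Introduction.
Indeed, if $m+n=N$, a flow with divergence $s_{U,V}$ sends $mn$ units across the $mn$ edges between $U$ and $V$.
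For $\alpha\ge1$ Jensen's inequality shows that one unit per edge is optimal, so $\min F^N=c_\gamma mn/N^2$ on the complete graph.

The next lemma is the key estimate.

\begin{lemma}\label{lem:key}
Let $U,V\subset[N]$ be disjoint, with $|U|=m$ and $|V|=n$. Every flow $Q$ with $\dv Q=s_{U,V}$ satisfies
\[
   H[Q](t)\ge\cH_{m,n}(t)\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
We may assume $mn>0$. Let $(m_k,n_k)$ and $r_k$ be given by \eqref{def:alg}, started at $(m,n)$.
The function $\cH_{m,n}$ is affine between consecutive points of the finite set $\{0,r_0,r_1,\dots\}$ and is constant on $[r_0,\infty)$.
The function $H[Q]$ is concave and nondecreasing, and both functions vanish at $0$.
It therefore suffices to treat $t=r_K=\min\{m_K,n_K\}>0$.

A set containing $z_1$ vertices of $U$ and $z_2$ vertices of $V$ has net supply $\Lambda(z):=nz_1-mz_2$.
There is a basis $u,v$ of the lattice $\mathbb Z^2$, with nonnegative entries, such that
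\begin{equation}\label{eq:basis}
   \Lambda(u)=n_K,\qquad\Lambda(v)=-m_K,\qquad (m,n)=m_Ku+n_Kv.
\end{equation}
Indeed, the standard basis works at step $0$. To pass from step $k$ to step $k+1$, replace $u$ by $u+v$ if $m_k\le n_k$, and replace $v$ by $u+v$ otherwise.

We claim that all integers $\xi,\eta$ with $\max\{\xi,\eta\}\ge1$ satisfy
\begin{equation}\label{eq:lattice}
   \min\{\xi n_K,\eta m_K\}\le t(\xi+\eta-1).
\end{equation}
By symmetry, let $t=m_K\le n_K$. If $\xi\ge1$, then $\eta m_K\le t(\xi+\eta-1)$.
If $\xi\le0$, then $\eta\ge1$ and $\xi n_K\le t\xi\le t(\xi+\eta-1)$. This proves \eqref{eq:lattice}.

Let $C\subset[N]$ be nonempty, and write $z(C):=(|C\cap U|,|C\cap V|)=\xi u+\eta v$.
If $z(C)\ne0$, then $\max\{\xi,\eta\}\ge1$, because $u$, $v$ and $z(C)$ have nonnegative entries.
Since $\Lambda(z(C))^+=\xi n_K-\min\{\xi n_K,\eta m_K\}$, inequality \eqref{eq:lattice} gives
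\begin{equation}\label{eq:cluster}
   t(|C|-1)+\Lambda(z(C))^+\ge t\big(z_1(C)+z_2(C)\big)+\xi n_K-t(\xi+\eta).
\end{equation}
This also holds when $z(C)=0$. The right-hand side is a linear function of $z(C)$.

Now let $C$ range over the connected components of the graph on $[N]$ formed by the pairs with $|Q_{ij}|\ge t$.
Each component contains at least $|C|-1$ such pairs.
Pairs joining different components contribute their full flux to $H[Q](t)$, and the outgoing fluxes of $C$ add up to at least $\Lambda(z(C))^+$.
Summing \eqref{eq:cluster} and using \eqref{eq:basis}, we obtain
\[
   H[Q](t)\ge\sum_C\Big(t(|C|-1)+\Lambda(z(C))^+\Big)\ge t(m+n-m_K-n_K)+m_Kn_K .
\]
By Lemma~\ref{lem:E}, the last expression equals $t\sum_{k<K}r_k+\sum_{k\ge K}r_k^2=\cH_{m,n}(t)$.
\end{proof}

Restricted to couplings, Lemma~\ref{lem:key} says that the Euclidean coupling of two uniform distributions majorizes every other coupling. In particular, it minimizes all R\'enyi entropies at once.

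We return to the cost $M$. The identity $x^\alpha=\alpha(1-\alpha)\int_0^\infty\min\{x,t\}\,t^{\alpha-2}\,\d t$ yields
\begin{equation}\label{eq:mixture}
\begin{aligned}
   M[Q]&=\alpha(1-\alpha)\int_0^\infty H[Q](t)\,t^{\alpha-2}\,\d t,\\
   \cE(a,b)&=\alpha(1-\alpha)\int_0^\infty\cH_{a,b}(t)\,t^{\alpha-2}\,\d t .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:unique}
In the setting of Lemma~\ref{lem:key} we have $M[Q]\ge\cE(m,n)$, with equality if and only if $Q$ is a Euclidean flow for $(U,V)$.
\end{lemma}

\begin{proof}
The inequality follows from Lemma~\ref{lem:key} and \eqref{eq:mixture}, and Euclidean flows attain it by \eqref{eq:costG}.
We prove the converse by induction on $m+n$. The case $mn=0$ is trivial.
After exchanging $U$ and $V$ and reversing $Q$ if necessary, we may assume $0<m\le n$.

Equality forces $H[Q]=\cH_{m,n}$, since both functions are continuous.
Comparing the jumps of their derivatives, we see that the nonzero values $|Q_{ij}|$, with multiplicities, are those of a Euclidean flow.
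Their sum is $\sum_kr_k^2=mn$.
This is also the total supply of $U$ and the total demand of $V$, so every nonzero flux starts in $U$ and ends in $V$.

Let $\kappa:=\lfloor n/m\rfloor$. Exactly $\kappa m$ edges carry the flux $m$.
A sink lies on at most one of them. A source lies on at most $\kappa$ of them, and hence on exactly $\kappa$.
Choosing one such edge at each source defines an injection $\iota:U\to V$.
The flow $Q-R_\iota$ has divergence $s_{U,V\setminus\iota(U)}$ and cost $\cE(m,n)-m^{1+\alpha}=\cE(m,n-m)$.
It is Euclidean by the induction hypothesis, and therefore so is $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
A flow $Q$ is admissible in Lemma~\ref{lem:flux} exactly when $\dv(NQ)=s_{U,V}$.
By Lemma~\ref{lem:unique}, it is optimal exactly when $NQ$ is Euclidean.
The minimal energy is thus $c_\gamma N^{-2}\cE(m,n)=c_\gamma N^{\alpha-1}\cE(m/N,n/N)$.
\end{proof}

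\section{Stability of Euclidean flows}\label{sec:stab}

In this section $N$ runs through an arbitrary infinite subset of $\N$.
We consider disjoint sets $U^N,V^N\subset[N]$, abbreviate $m:=|U^N|$ and $n:=|V^N|$, and assume that
\[
   m/N\to a\ge0,\qquad n/N\to b\ge0 .
\]
Let $s^N:=s_{U^N,V^N}/N$, so that $|s^N_i|\le1$.
We call a sequence of flows $Q^N$ \emph{minimizing} for $(U^N,V^N)$ if $\dv Q^N=s^N$ and $M[Q^N]/N\to\cE(a,b)$.
We first show that such a sequence performs the first step of the Euclidean algorithm.

\begin{lemma}\label{lem:peel}
Let $Q^N$ be minimizing for $(U^N,V^N)$, with $a>0$ and $m\le n$ for all $N$.
Then there are injections $\iota=\iota^N:U^N\to V^N$ such that $Q^N-R_\iota/N$ is minimizing for $(U^N,V^N\setminus\iota(U^N))$.
\end{lemma}

\begin{proof}
\emph{Step 1: the distribution of the fluxes.}
Put $H_N:=H[Q^N]/N$. Lemma~\ref{lem:key}, applied to $NQ^N$, gives $H_N\ge\cH_{m/N,n/N}$.
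By \eqref{eq:mixture} and the continuity of $\cE$,
\[
   \int_0^\infty\big(H_N-\cH_{m/N,n/N}\big)(t)\,t^{\alpha-2}\,\d t\to0 .
\]
Hence $H_N\to\cH_{a,b}$ in $L^1_{\rm loc}(0,\infty)$.
The convergence is also pointwise, because $H_N$ is monotone and the limit is continuous.
The negative second derivatives of these functions are nonnegative measures, which converge as distributions and hence vaguely on $(0,\infty)$. That is,
\[
   \frac1N\sum_{i<j}\delta_{|Q^N_{ij}|}\to\sum_{k\ge0}r_k\,\delta_{r_k}\qquad\text{vaguely on }(0,\infty),
\]
where $r_k$ is computed from $(a,b)$.
The limit has an isolated atom of mass $\kappa a$ at the point $a$, where $\kappa:=\lfloor b/a\rfloor$.
We can therefore choose $\eps_N\to0$ so slowly that
\[
   A^N:=\big\{(i,j):\ |Q^N_{ij}-a|\le\eps_N\big\}\qquad\text{satisfies}\qquad |A^N|=\kappa aN+o(N).
\]
We call $i$ the tail and $j$ the head of the ordered pair $(i,j)$.

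\emph{Step 2: inflow and outflow at the vertices.}
Since $a\le1$, both $H_N(1)$ and $H_N(2)$ tend to $ab$.
The number of edges with $|Q^N_{ij}|\ge2$ is at most $N(H_N(2)-H_N(1))=o(N)$.
Let $f_i$ and $g_i$ be the sums of the outgoing and of the incoming fluxes at $i$ over the remaining edges. Then
\[
   \sum_if_i=\sum_ig_i\le NH_N(2)=abN+o(N),\qquad \sum_i(s_i^N)^\pm=abN+o(N).
\]
Moreover, $f_i\ge(s^N_i)^+$ and $g_i\ge(s^N_i)^-$ at all but $o(N)$ vertices, and at those vertices the deficit is at most $1$. It follows that
\begin{equation}\label{eq:excess}
   \sum_i\big|f_i-(s_i^N)^+\big|+\sum_i\big|g_i-(s_i^N)^-\big|=o(N).
\end{equation}

\emph{Step 3: the injection.}
If a vertex $i$ is the tail of $l>\kappa\chi_{U^N}(i)$ pairs in $A^N$, then
\[
   f_i-(s_i^N)^+\ge l\Big(a-\eps_N-\frac{n}{(\kappa+1)N}\Big).
\]
If a vertex $j$ is the head of $l>\chi_{V^N}(j)$ pairs in $A^N$, then
\[
   g_j-(s_j^N)^-\ge l\Big(a-\eps_N-\frac m{2N}\Big).
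\]
Both brackets have positive limits, because $(\kappa+1)a>b$ and $a>0$.
By \eqref{eq:excess}, only $o(N)$ pairs in $A^N$ have such a tail or such a head, and we discard them.
The remaining $\kappa aN+o(N)$ pairs go from $U^N$ to $V^N$, their heads are distinct, and at most $\kappa$ of them share a tail.
Thus all but $o(N)$ vertices of $U^N$ occur as tails.
Choose one pair for each such vertex and, using $m\le n$, extend this matching to an injection $\iota:U^N\to V^N$.

Subtracting $R_\iota/N$ from $Q^N$ changes the flux from $a+o(1)$ to $o(1)$, uniformly, on $aN+o(N)$ edges.
It affects $o(N)$ further edges, changing the cost of each by at most $1$. Therefore
\[
   M[Q^N-R_\iota/N]/N\to\cE(a,b)-a^{1+\alpha}=\cE(a,b-a).
\]
The divergence of $Q^N-R_\iota/N$ is $s_{U^N,V^N\setminus\iota(U^N)}/N$, as required.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $Q^N$ be flows with $\|\dv Q^N-s^N\|_1=o(N)$. Then
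\[
   \liminf_{N\to\infty}M[Q^N]/N\ge\cE(a,b).
\]
If $M[Q^N]/N\to\cE(a,b)$, then there are Euclidean flows $G^N$ for $(U^N,V^N)$ such that $M[Q^N-G^N/N]=o(N)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:correct} for the complete graph, the divergence can be corrected by adding a flow of cost $o(N)$.
Since $M$ is subadditive, we may thus assume $\dv Q^N=s^N$.
Lemma~\ref{lem:unique} then gives $M[Q^N]/N\ge\cE(m/N,n/N)$, which proves the first claim.

For the second claim, let $\Delta_N$ be the minimum of $M[Q^N-G/N]/N$ over all Euclidean flows $G$ for $(U^N,V^N)$.
We show by induction on $K$, for all $a,b$ and all minimizing sequences at once, that
\begin{equation}\label{eq:induction}
   \limsup_{N\to\infty}\Delta_N\le2\sum_{k\ge K}r_k^{1+\alpha}.
\end{equation}
For $K=0$ this follows from subadditivity and \eqref{eq:costG}. If $ab=0$, that case already gives $\Delta_N\to0$.
Let now $ab>0$, and assume \eqref{eq:induction} for some $K$.
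By splitting the sequence in two and using the symmetry between sources and sinks, we may assume $m\le n$ for all $N$.
Lemma~\ref{lem:peel} gives a minimizing sequence $\overline Q^N:=Q^N-R_\iota/N$ with limiting proportions $(a,b-a)$, whose associated numbers are $r_1,r_2,\dots$.
If $\overline G$ is Euclidean for $(U^N,V^N\setminus\iota(U^N))$, then $G:=R_\iota+\overline G$ is Euclidean for $(U^N,V^N)$, and
\[
   Q^N-G/N=\overline Q^N-\overline G/N .
\]
The induction hypothesis for $\overline Q^N$ therefore gives \eqref{eq:induction} for $Q^N$ with $K+1$ in place of $K$.
Letting $K\to\infty$ finishes the proof.
\end{proof}

\section{Proof of the dense graph limit}\label{sec:limit}

We now assume \eqref{ass:S}--\eqref{ass:cut} and use the notation of Section~\ref{sec:stab} with $U^N:=\cU^N$ and $V^N:=\cV^N$.
The entries of $NS^N$ are the cell averages of $\sigma$, so
\begin{equation}\label{eq:sources}
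   \|NS^N-s^N\|_1=o(N).
\end{equation}
Let $M_N$ be the minimal cost of a flow on $\GG^N$ with divergence $NS^N$. By Lemma~\ref{lem:flux},
\[
   N^{1-\alpha}\min F^N=c_\gamma M_N/N .
\]
Part (i) of Theorem~\ref{thm:limit} is now immediate from \eqref{eq:sources} and Lemma~\ref{lem:stab}.

\begin{proof}[Proof of Theorem~\ref{thm:limit}(ii)]
Fix $\mu,\nu\in\N$ and put $\rho:=\min\{a/\mu,b/\nu\}$.
By Lemma~\ref{lem:tiling}, the graph $\GG^N$ contains $\rho N+o(N)$ vertex-disjoint complete bipartite graphs with $\mu$ vertices in $\cU^N$ and $\nu$ vertices in $\cV^N$.
On each of them we place a Euclidean flow multiplied by $\rho$.
The resulting flow has cost
\[
   \rho^{1+\alpha}\cE(\mu,\nu)N+o(N)=\cE(\rho\mu,\rho\nu)N+o(N).
\]
Its divergence is $\rho\nu\le b$ at the covered sources, $-\rho\mu\ge-a$ at the covered sinks, and zero elsewhere.
By \eqref{eq:sources}, its distance from $NS^N$ in the norm $\|\cdot\|_1$ is $2(ab-\rho^2\mu\nu)N+o(N)$.
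Correcting the divergence with Lemma~\ref{lem:correct}, we find
\[
   \limsup_{N\to\infty}\frac{M_N}N\le\cE(\rho\mu,\rho\nu)+\frac{12}\lambda\big(2(ab-\rho^2\mu\nu)\big)^\alpha .
\]
As $\mu/\nu\to a/b$ we have $(\rho\mu,\rho\nu)\to(a,b)$, and the right-hand side tends to $\cE(a,b)$. Together with (i), this proves \eqref{eq:limit}.

Let $B^N$ be minimizers. By Lemma~\ref{lem:flux}, $W^N_{ij}B^N_{ij}=|NQ^N_{ij}|^\beta$ with $M[Q^N]=M_N$.
Lemma~\ref{lem:stab} provides Euclidean flows with $M[NQ^N-G^N]=o(N^{1+\alpha})$.
For $x,y\ge0$ the mean value theorem gives $|x^\beta-y^\beta|^\gamma\le2|x-y|^\gamma(x+y)^{\alpha-\gamma}$.
By H\"older's inequality, the numerator in \eqref{eq:minimizers} is at most
\[
   2\,M[NQ^N-G^N]^{\gamma/\alpha}\big(M[NQ^N]+M[G^N]\big)^{1-\gamma/\alpha}=o(N^{1+\alpha}).
\]
The denominator equals $M[G^N]=(\cE(a,b)+o(1))N^{1+\alpha}$, and $\cE(a,b)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(iii)]
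Changing $o(N^2)$ edges does not affect \eqref{ass:cut}.
For the first sequence, add to $\GG^N$ the fewer than $N$ edges of a Euclidean flow $G^N$ for $(\cU^N,\cV^N)$. This preserves \eqref{ass:gap}.
By \eqref{eq:sources} and Lemma~\ref{lem:correct}, the divergence of $G^N/N$ can be corrected to $NS^N$ at cost $o(N)$, and \eqref{eq:limit} follows.

For the second sequence, take $X\subset\cU$ and $Y\subset\cV$ such that $w=0$ a.e.\ on $X\times Y$ and
\[
   c:=b|X|+a|Y|-ab>0 .
\]
By \eqref{ass:cut}, there are at most $\eps_N^2N^2$ edges between $X^N$ and $Y^N$, for some positive $\eps_N\to0$.
Remove from each of these two sets the at most $\eps_NN$ vertices having more than $\eps_NN$ neighbors in the other one.
Call the remaining sets $X_*^N$ and $Y_*^N$, and delete from $\GG^N$ all edges between them.
The deleted graph has degrees at most $\eps_NN$, so the left-hand side of \eqref{ass:gap} decreases by at most $4\eps_NN\sum_iz_i^2$.
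Hence \eqref{ass:gap} holds with $\lambda/2$ for large $N$.

A Euclidean flow $G$ for $(\cU^N,\cV^N)$ sends $n|X_*^N|$ units out of $X_*^N$, and the sinks outside $Y_*^N$ absorb at most $m(n-|Y_*^N|)$ of them.
So at least $(c+o(1))N^2$ units pass from $X_*^N$ to $Y_*^N$.
Every flow $Q$ on the new graph vanishes on these pairs, and $0\le G_{ij}/N\le1$ there. Consequently,
\[
   M[Q-G/N]\ge\sum_{i\in X_*^N}\sum_{j\in Y_*^N}\frac{G_{ij}}N\ge(c+o(1))N,
\]
uniformly in $Q$ and $G$.
By Lemma~\ref{lem:stab}, no subsequence of the new values $M_N/N$ converges to $\cE(a,b)$. The inequality in (i) is therefore strict.
\end{proof}

\section{Regularity of the limiting energy}\label{sec:rough}

The \emph{Farey intervals} are obtained from $[\frac01,\frac11]$ by repeatedly splitting an interval $J=[\frac{p_1}{q_1},\frac{p_2}{q_2}]$ at its mediant $\frac pq=\frac{p_1+p_2}{q_1+q_2}$.
We recall that $p_2q_1-p_1q_2=1$. Hence $|J|=1/(q_1q_2)$, and $J$ contains all points within distance $q^{-2}$ of $p/q$.
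Every reduced fraction in $(0,1)$ is the mediant of a Farey interval.
All of Theorem~\ref{thm:rough} rests on the following expansion, which is uniform in $J$.

\begin{lemma}\label{lem:cusp}
Let $J$ be a Farey interval with mediant $p/q$, and let $p/q+\delta\in J$. Then
\[
   \big|e(p/q+\delta)-e(p/q)-q^{\alpha-1}|\delta|^\alpha\big|\le C_\alpha\,q^{1-\alpha}|\delta|,\qquad C_\alpha:=3+\frac4{1-\alpha}.
\]
\end{lemma}

\begin{proof}
Let $[0,1]=J_0\supset\dots\supset J_K=J$ be the chain of splittings that leads to $J$, and let $u_k/v_k$ be the common endpoint of $J_k$ and $J_{k+1}$.
Run \eqref{def:alg} from $(\theta,1-\theta)$, with $\theta$ in the interior of $J$. Then
\[
   (a_K,b_K)=(q_1\theta-p_1,\ p_2-q_2\theta),\qquad r_k=|v_k\theta-u_k|\quad\text{for }k<K.
\]
This follows by induction on $K$, since $a_K-b_K=q\theta-p$ is negative exactly when $\theta$ lies to the left of the mediant.
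By continuity we obtain, on all of $J$,
\begin{equation}\label{eq:split}
   e(\theta)=g(\theta)+\cE(q_1\theta-p_1,\ p_2-q_2\theta),\qquad g(\theta):=\sum_{k<K}|v_k\theta-u_k|^{1+\alpha}.
\end{equation}

Let $\nu_k$ be the denominator of the mediant of $J_k$, so that $\nu_K=q$.
The endpoints of $J_{k+1}$ have denominators $v_k$ and $\nu_k$.
Thus $\nu_{k+1}=\nu_k+v_k\le2\nu_k$, and $|v_k\theta-u_k|\le v_k|J_{k+1}|=1/\nu_k$ on $J$. It follows that
\begin{equation}\label{eq:gprime}
   |g'(\theta)|\le2\sum_{k<K}v_k\nu_k^{-\alpha}\le4\sum_{k<K}(\nu_{k+1}-\nu_k)\nu_{k+1}^{-\alpha}\le\frac4{1-\alpha}\,q^{1-\alpha}.
\end{equation}

At $\theta=p/q+\delta$, the arguments of $\cE$ in \eqref{eq:split} are $1/q+q_1\delta$ and $1/q-q_2\delta$.
They differ by $y:=q|\delta|$, and the smaller one, call it $x$, satisfies
\[
   0\le1/q-x\le\min\{1/q,y\}\le q^{-\alpha}y^{1-\alpha}.
\]
The last term in the formula for $e(\theta)$ equals $x^{1+\alpha}+\cE(x,y)$, which is $q^{-1-\alpha}$ when $\delta=0$.
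The mean value theorem gives $|x^{1+\alpha}-q^{-1-\alpha}|\le2q^{-\alpha}y$, and \eqref{eq:Ebounds} gives
\[
   \big|\cE(x,y)-y^\alpha/q\big|\le\max\big\{x^\alpha y,\ (1/q-x)y^\alpha\big\}\le q^{-\alpha}y .
\]
Since $y^\alpha/q=q^{\alpha-1}|\delta|^\alpha$ and $q^{-\alpha}y=q^{1-\alpha}|\delta|$, these two bounds and \eqref{eq:gprime} prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Part (i) is contained in Lemma~\ref{lem:cusp}, and it shows that $h=\alpha$ at rational points.

\emph{Upper bound for $h$.}
Define $c\in(0,1)$ by $C_\alpha c^{1-\alpha}=1/2$. For every reduced fraction $p/q\in(0,1)$, Lemma~\ref{lem:cusp} gives
\[
   e(p/q+\delta)-e(p/q)\ge\tfrac12q^{\alpha-1}\delta^\alpha\qquad\text{for }0\le\delta\le cq^{-2}.
\]
Let $\theta$ be irrational, and let either $\tau=2$ or $2<\tau<\tau(\theta)$.
Infinitely many reduced fractions satisfy $|\theta-p/q|\le q^{-\tau}$.
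For each of them with $q$ large, one of the two points $\theta'\in\{p/q,\ p/q+cq^{-\tau}\}$ satisfies
\[
   |e(\theta')-e(\theta)|\ge\tfrac14c^\alpha\,(q^{-\tau})^{\alpha+(1-\alpha)/\tau},\qquad|\theta'-\theta|\le2q^{-\tau}.
\]
Hence $h(\theta)\le\alpha+(1-\alpha)/\tau(\theta)$.
In particular $h<1$ throughout $(0,1)$, so $e$ is nowhere differentiable there.

\emph{Lower bound for $h$.}
Take distinct $\theta,\theta'\in[0,1]$ and put $\delta:=|\theta-\theta'|$.
Let $J$ be the smallest Farey interval containing both points.
Its mediant $p/q$ lies between them, so Lemma~\ref{lem:cusp} yields
\begin{equation}\label{eq:modulus}
   |e(\theta)-e(\theta')|\le2q^{\alpha-1}\delta^\alpha+C_\alpha q^{1-\alpha}\delta .
\end{equation}
Since $\delta\le1/(q_1q_2)\le2/q$, the right-hand side is at most $(2+2C_\alpha)\delta^\alpha$.
This proves the H\"older continuity, and also (ii) when $\tau(\theta)=\infty$.

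Now let $\theta$ be irrational and $\tau(\theta)<\tau<\infty$. Below, $C$ denotes constants depending only on $\theta$ and $\tau$.
All fractions $u/v$ satisfy $v^{-\tau}\le C|\theta-u/v|$.
For the mediant this gives $q^{-1}\le C\delta^{1/\tau}$.
Suppose that $q_1\le q_2$, the other case being symmetric.
For the endpoint $p_1/q_1$ we get $q_1^{-\tau}\le C/(q_1q_2)$, and therefore
\[
   q_2^\tau\le C(q_1q_2)^{\tau-1}\le C\delta^{1-\tau}.
\]
Thus $q\le2q_2\le C\delta^{1/\tau-1}$.
Both terms in \eqref{eq:modulus} are then $O(\delta^{\alpha+(1-\alpha)/\tau})$, and letting $\tau$ decrease to $\tau(\theta)$ completes the proof of (ii).

Finally, $\tau(\theta)=2$ for almost every $\theta$, and by Jarn\'ik's theorem the set $\{\theta\in(0,1):\tau(\theta)=\tau\}$ has Hausdorff dimension $2/\tau$ for every $\tau\in[2,\infty]$; see \cite[Chapters 1 and 5]{Bug}.
Together with (ii), this gives (iii).
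\end{proof}

\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem:E}
The sequence $r_k$ in \eqref{def:alg} is nonincreasing, and for every $K\ge0$,
\[
   \sum_{k<K}r_k=a+b-a_K-b_K,\qquad\sum_{k\ge K}r_k^2=a_Kb_K .
\]
The functions $\cE(a,b)$ and $\cH_{a,b}(t)$ are continuous in $(a,b)\in[0,\infty)^2$, and
\begin{equation}\label{eq:Ebounds}
   ab^\alpha\le\cE(a,b)\le ab^\alpha+a^\alpha b .
\end{equation}
\end{lemma}

\begin{proof}
Both $a_k$ and $b_k$ are nonincreasing. Step $k$ decreases their sum by $r_k$ and their product by $r_k^2$.
Hence $r_K\le(a+b)/(K+1)$ and $a_Kb_K\to0$, and the two identities follow.
Each $r_k$ is continuous in $(a,b)$, because one step maps the unordered pair $\{x,y\}$ to $\{\min\{x,y\},|x-y|\}$.
The tails of the two series in \eqref{def:E} are at most $(a+b)r_K^\alpha$ and $(a+b)r_K$, so both series converge locally uniformly.
The bounds \eqref{eq:Ebounds} are trivial if $ab=0$.
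Otherwise they follow by summing $b^{\alpha-1}r_k^2\le r_k^{1+\alpha}\le r_0^\alpha r_k$ and using $(a+b)r_0^\alpha\le ab^\alpha+a^\alpha b$.
\end{proof}

\begin{lemma}\label{lem:correct}
On a connected graph with $N$ vertices and diameter $D$, every $z\in\R^N_0$ is the divergence of a flow $Z$ with
\[
   M[Z]\le DN\big(\|z\|_1/N\big)^\alpha .
\]
If $N\ge2$ and \eqref{ass:gap} holds, then $\GG^N$ is connected and its diameter is at most $12/\lambda$.
\end{lemma}

\begin{proof}
Send the signed amount $z_i$ from each vertex $i$ to vertex $1$ along a shortest path.
The sum of these flows has divergence $z$ and cost at most $D\sum_i|z_i|^\alpha$, and Jensen's inequality gives the bound.

Under \eqref{ass:gap}, no nonzero vector in $\R^N_0$ is constant on each connected component, so $\GG^N$ is connected.
The choice $z=\chi_{\{i\}}-1/N$ shows that every degree is at least $\lambda(N-1)/2\ge\lambda N/4$.
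Taking every third vertex of a shortest path of length $D$ gives more than $D/3$ vertices with pairwise disjoint neighborhoods. Hence $(D/3)(\lambda N/4)\le N$.
\end{proof}

\begin{lemma}\label{lem:tiling}
Assume \eqref{ass:cut} and \eqref{ass:Hall}. Let $\mu,\nu\in\N$ and $\rho:=\min\{a/\mu,b/\nu\}$.
Then $\GG^N$ contains at least $\rho N-o(N)$ vertex-disjoint complete bipartite graphs with $\mu$ vertices in $\cU^N$ and $\nu$ vertices in $\cV^N$.
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1/3)$ and let $k$ be a power of $2$.
Cut $\cU$ from left to right into sets $\cU_1,\dots,\cU_k$ of equal measure, and cut $\cV$ in the same way.
Let $\Omega:=\{w>0\}\cap(\cU\times\cV)$.
Call a pair $(i,j)$ \emph{good} if $\Omega$ fills at least the fraction $1-\eps^2/2$ of $\cU_i\times\cV_j$.
The partitions are nested and generate the measurable sets up to null sets.
By the martingale convergence theorem, the part of $\Omega$ outside the good rectangles has measure tending to zero as $k\to\infty$.

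We claim that, for some $k$, the bipartite graph of good pairs has a matching of size at least $(1-\eps)k$.
Otherwise K\H{o}nig's theorem gives, for every $k$, a vertex cover of size less than $(1-\eps)k$.
The pieces outside this cover form sets $X_k\subset\cU$ and $Y_k\subset\cV$ with
\[
   \frac{|X_k|}a+\frac{|Y_k|}b>1+\eps,\qquad\iint_{X_k\times Y_k}w\,\d x\,\d y\to0 .
\]
Along a subsequence, $\chi_{X_k}\rightharpoonup f$ and $\chi_{Y_k}\rightharpoonup g$ weakly in $L^2(\I)$, with $0\le f\le\chi_\cU$ and $0\le g\le\chi_\cV$.
The integral operator with kernel $w$ is compact, so $\iint w(x,y)f(x)g(y)\,\d x\,\d y=0$.
The sets $\{f>0\}$ and $\{g>0\}$ then violate \eqref{ass:Hall}, which proves the claim.

Fix such a $k$, such a matching, and a pair $(i,j)$ in it.
If $X\subset\cU_i$ and $Y\subset\cV_j$ have relative measure at least $\eps$, then $|(X\times Y)\cap\Omega|\ge\eps^2ab/(2k^2)$.
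Hence $\iint_{X\times Y}w\ge c$, with $c>0$ independent of $X$ and $Y$.
By \eqref{ass:cut}, for large $N$ any subsets of $\cU_i^N$ and $\cV_j^N$ of relative size at least $2\eps$ are joined by at least $cN^2/2$ edges.
By the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{KST}, for fixed $l$ a bipartite graph on at most $N$ vertices without a copy of $K_{l,l}$ has $o(N^2)$ edges.
Taking $l=\max\{\mu,\nu\}$, we see that any two such subsets contain one of the required graphs.

We may therefore remove copies one at a time until less than the fraction $2\eps$ of $\cU_i^N$ or of $\cV_j^N$ is left.
This gives at least $(1-2\eps)\rho N/k-o(N)$ copies.
Summing over the matching gives at least $(1-3\eps)\rho N-o(N)$ disjoint copies, and $\eps$ was arbitrary.
\end{proof}

\end{document}
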